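# The highest rate of convergence for closed-form bounding operations in geometric branch-and-bound methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounding operations with an arbitrary rate of convergence are known for smooth objective functions, but they minimize a polynomial of high degree on every box. We ask which rates are possible in ***closed form***, that is, with a bounded number of exact arithmetic operations, comparisons, root extractions, and evaluations of derivatives in the box. A bound on the derivatives is given, and the constant in the rate may depend on the objective function. We answer the question in every dimension $n$ for three classes of functions. For the class of all smooth functions, the highest rates are 6, 4, and 3 for $n=1$, $n=2$, and $n\ge3$. For all real analytic functions, every rate is possible for $n=1$, and the highest rates are 6, 4, and 3 for $n=2$, $n=3$, and $n\ge4$. On an open and dense set of smooth functions, every rate is possible if and only if $n\le4$, and the highest rates are 6, 4, and 3 for $n=5$, $6\le n\le8$, and $n\ge9$. For the planar Weber problem with $s\ge2$ demand points and weights of either sign, any fixed rate is reached for almost all instances with $O(s)$ operations per box.

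## 1 Introduction

Geometric branch-and-bound methods minimize a non-convex function $f$ by subdividing a box. On each subbox $Y$ they need a lower bound $LB(Y)$ and a point $P(Y)\in Y$. Schöbel and Scholz (2010) call this pair a bounding operation, and say that it has the rate of convergence $p$ if $f(P(Y))-LB(Y)$ is at most a constant times the $p$th power of the diameter of $Y$. Their general bounding operation reaches any rate $p$, provided that a polynomial of degree $p-1$ can be minimized over $Y$. For $p=3$ they do this with a finite dominating set, which has nine points in the plane. They leave the cost of calculating bounds as a topic for further research.

The same subproblem appears in interval analysis. Cornelius and Lohner (1984) enclosed the range of a univariate function by using the exact range of an approximating polynomial. With solution formulas for equations of degree at most four, this gives orders up to six; see also Hormann et al. (2021). Hormann et al. (2023) obtained every order by approximating the range of the polynomial to a tolerance which shrinks with the interval. Recently, Zhang et al. (2026) presented bivariate enclosures of orders three and four, and Kumar and Bajaj (2026) proposed a third-order underestimator in $n$ variables.

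Upper limits on the rate are known for particular techniques. Hertling (2002) showed that evaluating a formula with the four interval operations cannot in general give an order above two. Bompadre and Mitsos (2012) found the same limit for the pointwise order of convex relaxations. Moreover, exact solutions of geometric optimization problems need not be expressible by radicals, see Bajaj (1988). Results of this last kind do not by themselves limit the rate. A bounding operation only has to approximate the minimum, and the center of a small box is a good starting point for doing so.

In this paper we ask how high the rate can be if the bounding operation is a finite formula of any shape. Table 1 contains the answer.

**Table 1** Highest rate of convergence in closed form. The entry $\infty$ means that every rate is attainable

| Objective functions | $n=1$ | $2$ | $3$ | $4$ | $5$ | $6,7,8$ | $\ge9$ |
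|---|---|---|---|---|---|---|---|
| All smooth functions | 6 | 4 | 3 | 3 | 3 | 3 | 3 |
| All analytic functions | $\infty$ | 6 | 4 | 3 | 3 | 3 | 3 |
| An open dense set of smooth functions | $\infty$ | $\infty$ | $\infty$ | $\infty$ | 6 | 4 | 3 |

The rates in the first row are those of the constructions cited above, and our contribution is that they cannot be improved. As far as we know, this and the other two rows are new. The second row shows that the familiar limits can be passed for every analytic function of at most three variables. The third row has a geometric reason. In dimension five, the lines carrying the edges of boxes depend on four parameters. This is just enough for five critical points to merge in a stable way, and near such a point a bounding operation would have to solve a general quintic equation.

The paper has the following structure. Sect. 2 collects notations and standard facts. In Sect. 3 we define closed-form bounding operations, state the main theorem, and show that it suffices to find a good point $P(Y)$. Sect. 4 constructs the operations and Sect. 5 proves the upper limits. The Weber problem is treated in Sect. 6, and Sect. 7 concludes.

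## 2 Notations and basic concepts

**Notation 1** A ***box*** is a product of $n$ compact intervals. Its Euclidean diameter is $\delta(Y)$ and its center is $c(Y)$. For $\emptyset\ne I\subset\{1,\dots,n\}$, an ***$I$-box*** is a box $F$ whose $i$th side has positive length exactly for $i\in I$. Its relative boundary is $\partial F$.

We fix a box $X\subset\mathbb R^n$ with nonempty interior and assume without loss of generality that $0$ is an interior point. A function is ***smooth*** if it is infinitely differentiable, and ***analytic*** if it is real analytic, on a neighborhood of $X$. The space $C^\infty(X)$ of smooth functions carries the topology of uniform convergence of each derivative on $X$. The polynomials are dense in it.

**Definition 2** (Schöbel and Scholz 2010) A ***bounding operation*** for $f$ assigns to each box $Y\subset X$ a number $LB(Y)\le\min_Yf$ and a point $P(Y)\in Y$. It has the ***rate of convergence*** $p$ if there is a constant $C$ with
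$$f(P(Y))-LB(Y)\le C\,\delta(Y)^p\quad\text{for all boxes }Y\subset X. \tag{1}$$

**Definition 3** We call $(I,z)$ a ***critical pair*** of $f$ if $z\in X$ and $\partial_if(z)=0$ for all $i\in I$. Consider the function $h(y)=f(z+y)$ of $y\in\mathbb R^I$. The ***corank*** of the pair is the dimension of the kernel of the Hessian of $h$ at $0$. Its ***multiplicity*** is the Milnor number $\mu=\dim\mathbb R[[y]]/(\partial_ih:i\in I)$.

We use the following facts from Arnold et al. (1985). Taylor polynomials of degree at least $\mu+1$ have the same multiplicity as the function. If a polynomial has a critical point of multiplicity $\mu<\infty$, then there is a complex ball around this point in which all polynomials of bounded degree with nearby coefficients have exactly $\mu$ critical points. Here and below, roots and critical points are counted with multiplicity. For semialgebraic sets we refer to Bochnak et al. (1998).

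**Definition 4** Let $d\ge2$. A polynomial $T$ of degree at most $d$ in $k$ variables is ***regular*** if the partial derivatives of its homogeneous part of degree $d$ have a nonzero resultant.

A regular polynomial has $N=(d-1)^k$ complex critical points $\zeta_1,\dots,\zeta_N$. For a linear form $\ell$, the coefficients of
$$R_\ell(t)=\prod_{j=1}^N\bigl(t-\ell(\zeta_j)\bigr) \tag{2}$$
are polynomials in the coefficients of $T$ and $\ell$, divided by that resultant. This is Poisson's formula, see Cox et al. (2005, Chap. 3).

For any $T$, the resultant belonging to $T+\varepsilon\sum_iy_i^d$ is a nonzero polynomial in $\varepsilon$ of bounded degree, since its leading coefficient is the resultant of the forms $d\,y_i^{d-1}$; compare Canny (1990). Given $\delta>0$, a bounded number of trials $\varepsilon=\delta,\delta/2,\delta/3,\dots$ therefore yields a polynomial which is regular and stays regular when some variables are fixed. We call it the ***regularization*** of $T$. It differs from $T$ by $O(\delta^{d+1})$ for $\|y\|\le\delta$.

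## 3 Closed-form bounding operations

Our model is essentially the radical computation tree of Bannister et al. (2014), with access to derivatives.

**Definition 5** A ***program*** is a finite list of instructions without loops, acting exactly on real numbers. An instruction may

1. load an arbitrary fixed real constant, add, subtract, multiply, or divide,
2. branch on the sign of a number,
3. return the real and imaginary part of the principal $m$th root of a complex number, for a fixed $m$,
4. evaluate a derivative $\partial^\alpha f$ with $|\alpha|\le q$ at a computed point of $Y$.

The integer $q$ is part of the program. The input consists of the box $Y$ and a number $M$ such that $|\partial^\alpha f|\le M$ on $X$ for $|\alpha|\le q$.

A rate $p$ is ***attainable in closed form*** on a class $\mathcal F$ if a single program is a bounding operation with rate $p$ for every $f\in\mathcal F$ and every such $M$. The constant in (1) may depend on $f$ and $M$.

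We also speak of programs for subroutines with other inputs. By the formulas of Cardano and Ferrari, a program can find all complex roots of a polynomial of degree at most four.

**Theorem 1** *Consider the class of all smooth functions, the class of all analytic functions, or, as a third case, the open dense subsets of $C^\infty(X)$.*

*(a) The rates in Table 1 are attainable in closed form, in the third case on a suitable open dense set. The programs return valid lower bounds for every smooth function.*

*(b) If an entry $d$ of Table 1 is finite, then no real rate $p>d$ is attainable in closed form, in the third case on any open dense set. This remains true if $Y$ is restricted to cubes and $f(P(Y))$ in (1) is replaced by $\min_Yf$.*

The classes used in part (a) are symmetric under $f\mapsto-f$. Hence Table 1 also gives the highest orders of closed-form range enclosures in the Hausdorff distance.

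Until the end of Sect. 4 we fix an integer $p\ge3$. Constants in $O(\cdot)$ never depend on the box. Our first lemma says that a quantity which cannot be computed by radicals can still be estimated up to a constant factor.

**Lemma 2** *Let $\Delta\ge0$ be a semialgebraic function. There are a constant $\kappa$ and a program which computes from $\theta$ a number $\hat\Delta$ with $\Delta(\theta)\le\hat\Delta\le\kappa\Delta(\theta)$.*

*Proof* The condition $t\ge\Delta(\theta)$ is decided by the signs of finitely many polynomials $Q(\theta,t)=\sum_{i=0}^Nq_i(\theta)t^i$. The program lists $0$ and all numbers $N|q_i/q_j|^{1/(j-i)}$, where $q_i,q_j$ with $i\ne j$ are nonzero coefficients of the same $Q$. It returns the smallest listed number satisfying the condition.

Let $\Delta=\Delta(\theta)>0$. The condition changes its truth value at $t=\Delta$, so some $Q(\theta,\cdot)\not\equiv0$ vanishes there. Let $i$ and $j$ be the indices of its largest and second largest term in absolute value. Then
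$$|q_j|\Delta^j\le|q_i|\Delta^i\le N|q_j|\Delta^j .$$
Thus $N|q_i/q_j|^{1/(j-i)}\in[\Delta,N^2\Delta]$, and we may take $\kappa=N^2$. □

**Definition 6** A ***rule*** is a program which returns for each $I$-box $F\subset X$ a finite, possibly empty, set $S(F)\subset F$. It is ***good*** at $(I,z)$ if
$$\min\{f(x):x\in S(F)\cup\partial F\}\le\min_Ff+O(\delta(F)^p) \tag{3}$$
for all $I$-boxes $F\subset X$ in some neighborhood of $z$.

A rule discards any candidate whose computation would be undefined, for instance because of a division by zero.

**Lemma 3** *For any finite set of rules there is a program which is a bounding operation for every smooth $f$. It has the rate $p$ if at each critical pair of $f$ one of the rules is good.*

*Proof* Apply all rules to all faces of $Y$, including $Y$ itself, and add the vertices of $Y$. Let $P$ be the point with the smallest value of $f$ in this list. Let $T$ be the Taylor polynomial of $f$ of degree $p-1$ at $c(Y)$, so that $|f-T|\le R:=M(n\delta(Y))^p$ on $Y$. The number $\Delta=T(P)-\min_YT$ is a semialgebraic function of $T$, $P$, and $Y$. Using Lemma 2, set
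$$P(Y)=P,\qquad LB(Y)=T(P)-\hat\Delta-R .$$
Then $LB(Y)\le\min_YT-R\le\min_Yf$, and
$$f(P)-LB(Y)\le2R+\kappa\Delta\le2R+\kappa\bigl(f(P)-\min_Yf+2R\bigr). \tag{4}$$

Now assume that at each critical pair some rule is good. Near a pair which is not critical, the minimum over $F$ is attained on $\partial F$. By compactness of $X$, the union of all rules therefore satisfies (3) with one constant for all sufficiently small boxes. For the other boxes (3) holds because $f$ is bounded. Induction over the dimension of the faces gives $f(P)-\min_Yf=O(\delta(Y)^p)$, and (4) completes the proof. □

Note that the program never needs to know which of the rules is the good one.

## 4 Construction of the bounding operations

In this section $F$ is an $I$-box in a sufficiently small neighborhood of $z$. We write $k=|I|$, $\delta=\delta(F)$, and $c=c(F)$.

### 4.1 Critical pairs of small corank

We first eliminate variables with the simplified Newton method. For $J\subset I$ write $x=(u,v,t)$, where $u$ contains the coordinates in $J$ and $v$ those in $I\setminus J$. Thus $F=F_u\times F_v\times\{t\}$. The cases $J=\emptyset$ and $J=I$ are allowed.

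Let $g$ be a system of $|J|$ functions, each a fixed polynomial in the derivatives of $f$. Assume that
$$g(z)=0\quad\text{and}\quad\det\partial_ug(z)\ne0. \tag{5}$$
Near $z$ the set $V=\{g=0\}$ is a graph $u=\varphi(v,t)$. We put $\gamma(v)=(\varphi(v,t),v,t)$.

Let $\hat g$ be the Taylor polynomial of $g(\cdot,\cdot,t)$ of degree $p$ at $c$, and let $A=\partial_ug(c)$. A program can compute the polynomial maps
$$u_0(v)=c_u,\qquad u_{i+1}(v)=u_i(v)-A^{-1}\hat g(u_i(v),v),\qquad\tilde\gamma(v)=(u_{p-1}(v),v,t). \tag{6}$$
Their coefficients as polynomials in $v-c_v$ are bounded.

**Lemma 4** *Assume (5), and let a minimizer $x^*=\gamma(v^*)$ of $f$ on $F$ lie in $V$.*

*(a) On $F_v$ we have $\gamma-c=O(\delta)$ and $\tilde\gamma-\gamma=O(\delta^p)$.*

*(b) Let $\Gamma\subset F_v$ be connected with $v^*,v'\in\Gamma$, and let $f\circ\gamma\le f(x^*)+O(\delta^p)$ on $\Gamma$. Then (3) holds if $S(F)$ contains the projection of $\tilde\gamma(v')$ onto $F$.*

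*Proof* The first estimate holds because $\varphi$ is Lipschitzian and $\gamma(v^*)\in F$. It implies $\hat g(\varphi(v,t),v)=O(\delta^{p+1})$. At distance $O(\delta)$ from $c$ we have $\partial_u\hat g=A+O(\delta)$. The errors $e_i=\|u_i-\varphi\|$ hence satisfy $e_0=O(\delta)$ and $e_{i+1}=O(\delta e_i+\delta^{p+1})$. This proves (a).

The connected set $\gamma(\Gamma)$ lies in the affine hull of $F$ and contains $x^*$. If it meets $\partial F$, then (3) holds. Otherwise it is contained in $F$. In that case the projection of $\tilde\gamma(v')$ has distance $O(\delta^p)$ from $\gamma(v')$, and (3) holds again. □

**Theorem 5** *There is a finite set of rules, depending only on $n$ and $p$, such that for every smooth $f$ one of them is good at each critical pair whose corank $r$ satisfies $(p-2)^r\le4$.*

*Proof* A symmetric matrix of rank $k-r$ has a nonsingular principal submatrix of that size. Hence (5) holds for $g=\partial_uf$ and some $J$ with $|J|=k-r$. We use one rule for each choice of $I$ and $J$ with $(p-2)^{|I\setminus J|}\le4$.

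Let $T$ be the Taylor polynomial of $f$ of degree $p-1$ at $c$. Truncate $T\circ\tilde\gamma$ after degree $p-1$ in $v-c_v$, and let $\Psi$ be the regularization of the result. On each face of $F_v$, the coordinates of the critical points of $\Psi$ are roots of polynomials (2) of degree at most $(p-2)^r\le4$. So the rule can list finitely many points $v'$ which include all local minimizers of $\Psi$ on $F_v$. It returns the projections of the points $\tilde\gamma(v')$ onto $F$.

We may assume that $\min_Ff$ is not attained on $\partial F$. Then a minimizer $x^*=\gamma(v^*)$ lies in $V$, and Lemma 4(a) gives $\Psi=f\circ\gamma+O(\delta^p)$ on $F_v$. Let $\Gamma$ be the connected component of $v^*$ in $\{v\in F_v:\Psi(v)\le\Psi(v^*)\}$. This compact semialgebraic set has finitely many components. Therefore a minimizer $v'$ of $\Psi$ on $\Gamma$ is a local minimizer on $F_v$, and it is in the list. Lemma 4(b) applies. □

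### 4.2 Analytic functions

For analytic functions, the interior of a full-dimensional box never limits the rate. The second step of the following proof uses a device which goes back to Morse (1939) and is related to deflation, see Leykin et al. (2006). We stop it at order $p$, so that its length does not depend on the multiplicity.

**Theorem 6** *Let $I=\{1,\dots,n\}$. There is a finite set of rules, depending only on $n$ and $p$, such that one of them is good at each critical pair $(I,z)$ of a function which is analytic near $z$.*

*Proof* *Step 1.* The critical set $Z$ of an analytic function is locally connected, and the function is locally constant on it, see Bierstone and Milman (1988). Choose a neighborhood $U$ of $z$ such that $Z\cap U$ is connected and $f=f(z)$ on $Z\cap U$.

Let $F\subset U$, and assume that $\min_Ff$ is not attained on $\partial F$. Then the minimizers lie in $Z$, so $\min_Ff=f(z)$. Hence $Z\cap U$ meets $F$ but not $\partial F$, and is therefore contained in $F$. It follows that $z$ itself is a minimizer of $f$ on $F$.

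*Step 2.* We construct $J$ and $g$ with (5) such that
$$f(x)-f(z)=O(\|x-z\|^p)\quad\text{for }x\in V. \tag{7}$$
Start with $J=\emptyset$. Given $J$ and $g$, define for $i\notin J$ the vector field $W_i$ by
$$W_ih=\det\frac{\partial(g,h)}{\partial(u,x_i)} .$$
It annihilates $g$, so it is tangent to $V$. In the coordinates $v$ on $V$ it equals $(\det\partial_ug)\,\partial/\partial v_i$.

If (7) fails, then $f|_V-f(z)$ vanishes at $z$ to some exact order $m<p$. Since $z$ is critical, $m\ge2$. There are indices $i_1,\dots,i_m\notin J$ such that the function $h=W_{i_{m-1}}\cdots W_{i_1}f$ satisfies
$$h(z)=0\quad\text{and}\quad W_{i_m}h(z)\ne0 .$$
Appending $h$ to $g$ and $i_m$ to $J$ preserves (5). After at most $n$ such steps (7) holds, since $V=\{z\}$ locally when $J=I$.

*Step 3.* The possible systems $g$ are determined by index sequences of bounded length, so they belong to a finite list of formulas depending only on $n$ and $p$. For each of them we use the rule which returns the projection of $\tilde\gamma(c_v)$ onto $F$. For the system of Step 2, Lemma 4 applies with $x^*=z$, $\Gamma=F_v$, and $v'=c_v$, because of (7). □

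*Example 1* For $n=1$ the list of candidates has at most $p+1$ points. These are the endpoints, the center, and, for $j=1,\dots,p-2$, the projected result of (6) for the equation $f^{(j)}=0$. With Lemma 3 this gives the rate $p$ for every analytic function, whatever the multiplicities of its critical points are.

### 4.3 Critical pairs of small multiplicity

We next show that a cluster of at most four critical points can be resolved to any order. The following lemma is a truncated form of the Weierstrass division.

**Lemma 7** *For all integers $N,L\ge1$ there are a constant $C$ and a program with the following property. Its input is a number $\eta\in(0,1)$ and a real polynomial $R\not\equiv0$ of degree at most $N$. If $R$ has at most four complex roots in $|t|\le\eta$, then every real root with $|t|\le\eta^6$ has distance at most $C\eta^L$ from one of the returned numbers.*

*Proof* The program always returns $0$, so we may assume that $\eta$ is small in terms of $N$. Let $t^*$ be a real root with $|t^*|\le\eta^6$. For some $i\in\{1,\dots,5\}$ the annulus $\eta^{i+1}<|t|\le\eta^i$ contains no root. Let $j\in\{1,\dots,4\}$ be the number of roots with $|t|\le\eta^{i+1}$. The program tries all pairs $(i,j)$, and we consider the correct one.

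Up to a constant factor, $R(\eta^{i+1}y)$ is the product of a monic polynomial of degree $j$ with roots in the unit disc and of factors $1-y/y_l$ with $|y_l|>1/\eta$. After division by the coefficient of $y^j$ it therefore has the form $A+E_0$. Here $A$ collects the terms of degree at most $j$ and is monic with coefficients $O(1)$, while $E_0$ has coefficients $O(\eta)$.

Define by division with remainder
$$E_m=Q_mA+B_m,\quad\deg B_m<j,\qquad E_{m+1}=-Q_mE_0 .$$
The coefficients of $E_m$ are $O(\eta^{m+1})$. At $y^*=t^*/\eta^{i+1}$ we have $A=-E_0$, and hence $E_m=B_m+E_{m+1}$. Since $|y^*|\le1$, we obtain
$$(A+B_0+\dots+B_{4L-1})(y^*)=-E_{4L}(y^*)=O(\eta^{4L}).$$
The polynomial on the left is monic of degree $j\le4$, so it has a root at distance $O(\eta^L)$ from $y^*$. The program returns the real parts of its roots, multiplied by $\eta^{i+1}$. □

**Theorem 8** *There is a finite set of rules, depending only on $n$ and $p$, such that for every smooth $f$ one of them is good at each critical pair of multiplicity at most four.*

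*Proof* Let $d=\max\{p,5\}$ and $N=(d-1)^k$. Let $T$ be the regularization of the Taylor polynomial of degree $d$ of $y\mapsto f(c+y)$, $y\in\mathbb R^I$. Then $T(y)=f(c+y)+O(\delta^p)$ on $F-c$. If $T$ attains its minimum over $F-c$ on the boundary, (3) holds. Otherwise it does so at a critical point $y^*$, and it suffices to approximate $y^*$ up to $O(\delta^p)$.

As $F$ tends to $z$, the polynomial $T$ tends to the Taylor polynomial at $z$. By Sect. 2 there is a fixed $\rho>0$ such that $T$ has at most four complex critical points with $\|\zeta\|<\rho$.

Consider the forms $\ell_m(y)=y_1+my_2+\dots+m^{k-1}y_k$ for $m=1,\dots,(N+1)k$. Any $k$ of them are linearly independent. Hence there is a $\kappa>0$ such that each $\zeta\in\mathbb C^k$ satisfies $|\ell_m(\zeta)|<\kappa\|\zeta\|$ for at most $k-1$ indices $m$. So at least $k$ of the forms satisfy $|\ell(\zeta)|\ge\kappa\|\zeta\|$ at all $N$ critical points. For these forms, $R_\ell$ has at most four roots in $|t|<\kappa\rho$.

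Put $\eta=\delta^{1/7}$ and $L=7p$. For small $\delta$ we have $\eta<\kappa\rho$ and $|\ell(y^*)|\le\eta^6$. Lemma 7 thus yields $\ell(y^*)$ up to $O(\delta^p)$ for $k$ independent forms. The rule tries all $k$-tuples of forms and of returned numbers, solves the linear systems for $y$, and returns the projections of $c+y$ onto $F$. □

### 4.4 Generic functions

A small perturbation of $f$ does not remove all degenerate critical pairs, because the $n-k$ fixed coordinates act as parameters. It does limit their type.

**Lemma 9** *For $n\le8$, the functions with the following property form an open dense subset of $C^\infty(X)$. Every critical pair has*

1. *multiplicity at most four, if $n\le4$,*
2. *multiplicity at most four or corank at most one, if $n=5$,*
3. *corank at most two, if $6\le n\le8$.*

*Proof* We use the standard count of codimensions in the space of 5-jets in $k$ variables, see Arnold et al. (1985). Critical jets of corank $r\le k$ have codimension $k+r(r+1)/2$. This is at least 5 for $r\ge2$ and at least 9 for $r\ge3$.

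For corank one, $\mu\ge5$ requires that the terms of degree three, four, and five vanish after the nondegenerate variables have been eliminated. This gives codimension $k+4\ge5$. For corank two, $\mu=4$ unless the cubic form on the kernel of the Hessian has zero discriminant. So $\mu\ge5$ has codimension at least $k+4\ge6$.

In each case the forbidden jets form a closed semialgebraic set $B_I$ of codimension greater than $n$. Avoiding $B_I$ on the compact set $X$ is an open condition. For density, let $h$ range over the polynomials of degree at most five. The map which sends $(z,h)$ to the 5-jet of $f+h$ at $z$ in the variables $I$ is a submersion. The preimage of $B_I$ is thus a finite union of manifolds of smaller dimension than the space of all $h$. Hence $f+h$ avoids all sets $B_I$ for almost every $h$. □

*Proof of Theorem 1(a)* Apply Lemma 3 to the rules of Theorems 5, 6, and 8. The condition $(p-2)^r\le4$ holds for $p=6$ and $r\le1$, for $p=4$ and $r\le2$, and for $p=3$ and all $r$. Since $r\le n$, this gives the first row. For analytic functions, Theorem 6 covers $|I|=n$, and the remaining pairs have $r\le n-1$. For $n=1$ no pairs remain. This gives the second row. The third row follows from Lemma 9 with Theorems 5 and 8, and from the first row for $n\ge9$. □

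## 5 Upper limits for the rate of convergence

The idea is to shrink a cube in such a way that the rescaled problem converges to a fixed polynomial problem. A program with too high a rate would then solve this problem by radicals.

### 5.1 Minimum values which are not expressible by radicals

For a field $K\subset\mathbb R$, let $K^{\rm rad}$ be the smallest subfield of $\mathbb C$ which contains $K$ and is closed under taking all $m$th roots. We use the four polynomials in Table 2. Each is weighted homogeneous of degree $e$ for the weights $\nu$.

**Table 2** The polynomials behind the upper limits, where $d=e/\min_i\nu_i$

| Case | $k$ | $G^*$ | $\nu$ | $e$ | $N$ | $d$ |
|---|---|---|---|---|---|---|
| A | 1 | $y_1^6$ | $(1)$ | 6 | 5 | 6 |
| B | 2 | $y_1^4+y_2^4$ | $(1,1)$ | 4 | 9 | 4 |
| C | 3 | $y_1^3+y_2^3+y_3^3$ | $(1,1,1)$ | 3 | 8 | 3 |
| D | 2 | $y_1^2y_2+y_2^4$ | $(3,2)$ | 8 | 5 | 4 |

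Let $G$ be a real polynomial close to $G^*$ which is weighted homogeneous of the same type. Its only complex critical point is $0$, with multiplicity $N=\prod_i(e/\nu_i-1)$, see Milnor and Orlik (1970). Put $E=\{\alpha:0<\nu\cdot\alpha<e\}$ and
$$h_\theta(y)=\sum_{\alpha\in E}\theta_\alpha y^\alpha,\qquad G_\theta=G+h_\theta,\qquad m(\theta)=\min_{[-1,1]^k}G_\theta .$$
In all four cases $E$ contains every exponent of degree one or two.

Let $\Theta\subset\mathbb R^E$ be the open unit ball around the coefficient vector of $B\|y\|^2$. We choose $B$ so large that $G_\theta>0$ on the boundary of $[-1,1]^k$ for all $\theta\in\Theta$. Since $G_\theta(0)=0$, the number $m(\theta)$ is then a critical value. In case D all monomials have degree at most two in $y_1$, so we can also require
$$G_\theta(y)\ge2y_1^2\quad\text{for }|y_1|\ge1\ge|y_2|. \tag{8}$$

The proof of the next lemma follows the monodromy method of Harris (1979).

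**Lemma 10** *For every countable field $K_0\subset\mathbb R$ there is a $\theta\in\Theta$ with $m(\theta)\notin K_0(\theta)^{\rm rad}$.*

*Proof* Let $Z=\{(\theta,y)\in\mathbb C^E\times\mathbb C^k:\nabla G_\theta(y)=0\}$. This is an affine space. Its coordinates are $y$, the Hessian $H$ of $G_\theta$ at $y$, and the $\theta_\alpha$ with $|\alpha|\ge3$. The projection $\pi:Z\to\mathbb C^E$ is weighted homogeneous for the positive weights $\nu_i$ and $e-\nu\cdot\alpha$, and $\pi^{-1}(0)=\{0\}$. It is therefore finite of degree $N$. Its Jacobian determinant is a constant multiple of $\det H$, so $\pi$ is a covering outside the hypersurface $\mathcal D=\pi(\{\det H=0\})$.

Linear and quadratic terms suffice to prescribe gradients at two points. Hence
$$\theta\mapsto(\nabla h_\theta(y),\nabla h_\theta(y'))\ \text{ maps onto }\mathbb C^{2k}\ \text{ whenever }y\ne y'. \tag{9}$$
The triples $(\theta,y,y')$ with two distinct critical points thus form an affine bundle over the connected set $\{y\ne y'\}$. This complex manifold stays connected when the part over $\mathcal D$ is removed. So the monodromy group of $\pi$ is doubly transitive.

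The points at which $H$ has corank at least two have codimension at least three in $Z$. Choose a smooth point of $\mathcal D$ outside their image. Near each of its preimages, $\pi$ has the form $(z_1^j,z_2,z_3,\dots)$ in suitable coordinates. As $\det H$ vanishes simply in corank one, $j\le2$.

If $j=2$, the image of the differential of $\pi$ is the tangent hyperplane of $\mathcal D$. Differentiating $\nabla G_\theta(y)=0$ shows that this image is $\{\dot\theta:\xi^T\nabla h_{\dot\theta}(y)=0\}$, where $\xi$ spans $\ker H$. By (9), different points $y$ give different hyperplanes. So exactly one preimage has $j=2$, and a small loop around $\mathcal D$ acts as a transposition. A doubly transitive group containing a transposition is the symmetric group $S_N$.

The $N$ critical values $m_i(\theta)$ are distinct as functions, since their derivatives with respect to the linear coefficients are the coordinates of the critical points. Hence the real polynomial $\chi(\theta,t)=\prod_i(t-m_i(\theta))$ has the Galois group $S_N$ over $\mathbb C(\theta)$.

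Let $K_1$ be generated by $K_0$ and the coefficients of $\chi$. Choose $\theta\in\Theta$ with coordinates algebraically independent over the countable field $K_1$. Then $\chi(\theta,\cdot)$ is irreducible over $K_1(\theta)$ with Galois group $S_N$. Since $N\ge5$, its root $m(\theta)$ does not lie in $K_1(\theta)^{\rm rad}$. □

**Lemma 11** *Let $K\subset\mathbb R$ be a field containing the constants of a program, the input $M$, and the coordinates of a point $z$. For small $\tau>0$, let $Y_\tau$ be boxes shrinking to $z$ whose endpoints are convergent power series in $\tau$ over $K$. Let $f_\tau$ be given near $Y_\tau$ by one convergent power series in $(x-z,\tau)$ over $K$. Assume that*
$$\min_{Y_\tau}f_\tau=b(\tau)+\beta\tau^e+o(\tau^e),$$
*where $b$ is a convergent power series over $K$ and $\beta\notin K^{\rm rad}$.*

*If the program returns valid lower bounds for $f_\tau$ on $Y_\tau$, then there is a $\kappa>0$ with $\min_{Y_\tau}f_\tau-LB(Y_\tau)\ge\kappa\tau^e$ for all small $\tau$.*

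*Proof* Let $\mathcal P$ be the field of convergent Puiseux series in $\tau$ with coefficients in $K^{\rm rad}$, where finitely many negative exponents are allowed. It is closed under taking real and imaginary parts. We claim that for small $\tau$ the program follows a single path and computes only elements of $\mathcal P$. We argue by induction over the instructions.

Arithmetic operations stay in $\mathcal P$. A real Puiseux series has a constant sign for small $\tau$, so each branch is eventually constant. A nonzero element of $\mathcal P$ has the form $a\tau^r(1+h)$ with $h$ of positive order. Its principal $m$th root is continuous for small $\tau$, because the signs of the real and imaginary part are constant. The root therefore equals one of the series $a^{1/m}\tau^{r/m}(1+h)^{1/m}\in\mathcal P$. Finally, a derivative is evaluated at a point $x(\tau)\in Y_\tau$. Then $x(\tau)-z$ has positive order, and substitution into a power series over $K$ again gives an element of $\mathcal P$.

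Consequently $(LB(Y_\tau)-b(\tau))/\tau^e$ tends to $\pm\infty$ or to an element of $K^{\rm rad}$. The limit is at most $\beta$ by validity, and it is different from $\beta$. □

### 5.2 Smooth and analytic functions

We say that a program ***fails beyond*** $d$ on $f$ if $(\min_Yf-LB(Y))/\delta(Y)^p$ is unbounded over the cubes $Y\subset X$ for every real $p>d$.

**Theorem 12** *Let $(k,d)$ be one of $(1,6)$, $(2,4)$, and $(3,3)$.*

*(a) If $n\ge k$, every program which is a bounding operation for all smooth functions fails beyond $d$ on one of them, for some admissible $M$.*

*(b) If $n\ge k+1$, every program which is a bounding operation for all polynomials of degree $d$ fails beyond $d$ on one of them, for some admissible $M$.*

*Proof* Take $G=G^*$ in case A, B, or C. Choose $\theta$ by Lemma 10 for the field $K_0$ generated by the constants of the program, and put $K=K_0(\theta)$.

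(a) Choose disjoint closed balls in $X$ with rational centers $z_1,z_2,\dots$, and smooth functions $\psi_j$ supported in them which equal one near $z_j$. Let $y$ denote the first $k$ coordinates of $x-z_j$, and define
$$f_{j,\tau}(x)=\varepsilon_j\,\psi_j(x)\,\tau^dG_\theta(y/\tau).$$
The factor $\tau^dG_\theta(y/\tau)$ is a polynomial in $(y,\tau)$. We can therefore choose a rational $\varepsilon_j>0$ such that all derivatives of $f_{j,\tau}$ of order at most $q+j$ are bounded by $2^{-j}$ for $0<\tau\le1$.

Apply Lemma 11 with $M=1$, the cubes $z_j+[-\tau,\tau]^n$, and $\beta=\varepsilon_jm(\theta)$. For some small $\tau_j$ we obtain a cube $Y_j$ in the interior of the $j$th ball, with $\delta(Y_j)\le1$, on which the error of the lower bound is at least $j\,\delta(Y_j)^{d+1/j}$. The function $f=\sum_jf_{j,\tau_j}$ is smooth and admits $M=1$. On $Y_j$ the program cannot distinguish it from $f_{j,\tau_j}$, so it fails beyond $d$ on $f$.

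(b) Let $y=(x_1,\dots,x_k)$ and consider the polynomial
$$f(x)=x_{k+1}+x_{k+1}^d\,G_\theta(y/x_{k+1}) \tag{10}$$
with an integer $M$. Let $Y_\tau$ be the cube with $x_{k+1}\in[\tau,3\tau]$ and all other coordinates in $[-\tau,\tau]$. Since $f$ increases in $x_{k+1}$ near $0$, we have $\min_{Y_\tau}f=\tau+m(\theta)\tau^d$ for small $\tau$. Lemma 11 gives the claim. □

The following example shows that one polynomial suffices for all programs with rational constants.

*Example 2* Consider $f(x)=x_2+x_1^6-3x_1^2x_2^4-6x_1x_2^5$ on the squares $Y_\tau=[-2\tau,2\tau]\times[\tau,5\tau]$. For small $\tau$ we find
$$\min_{Y_\tau}f=\tau-(2\xi^2+5\xi)\,\tau^6,$$
where $\xi\approx1.167$ is the real root of $\xi^5-\xi-1$. This quintic has the Galois group $S_5$, so neither $\xi$ nor $2\xi^2+5\xi$ lies in $\mathbb Q^{\rm rad}$. Hence no program with rational constants and rational $M$ has a rate above six for $f$. The rate six is reached by Theorem 1(a).

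### 5.3 Generic functions

In higher dimensions the unsolvable problems need not be built into $f$. They can be produced by moving the cube, and then even a program written for one particular function fails.

**Theorem 13** *Let $d=6$ and $n\ge5$, or $d=4$ and $n\ge6$, or $d=3$ and $n\ge9$. There is a nonempty open set $\mathcal U\subset C^\infty(X)$ such that, for every analytic $f\in\mathcal U$, every program which is a bounding operation for $f$ fails beyond $d$ on $f$.*

*Proof* We use case A, D, or C, respectively. Write $x=(y,t)\in\mathbb R^k\times\mathbb R^{n-k}$ and let $\phi_1,\dots,\phi_l$ be the monomials
$$\text{A: }\ y_1,\,y_1^2,\,y_1^3,\,y_1^4;\qquad\text{D: }\ y_1,\,y_2,\,y_2^2,\,y_2^3;\qquad\text{C: }\ y_1,\,y_2,\,y_3,\,y_1y_2,\,y_1y_3,\,y_2y_3 .$$
Then $k+l$ equals 5, 6, and 9. Define
$$f^*(y,t)=G^*(y)+\sum_{i=1}^lt_i\phi_i(y)+\sum_{i=1}^{n-k}t_i .$$

*Step 1.* In case D let $\Lambda y=(y_1+\lambda y_2,y_2)$. In the other cases $\Lambda$ is the identity and the variable $\lambda$ is omitted. For $c\in\mathbb R^{k+l}\times\{0\}$, let $b_\alpha(c,\lambda)$ be the Taylor coefficient of $y^\alpha$ in $f(c+(\Lambda y,0))$. The map $\Phi_f=(b_\alpha)_{\alpha\in E}$ has as many variables as components, namely 5, 7, and 9.

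We have $\Phi_{f^*}(0)=0$. The partial derivatives of $\Phi_{f^*}$ at $0$ are the coefficient vectors of the polynomials $\partial_iG^*$, of the $\phi_i$, and in case D of $y_2\partial_1G^*$. These form a basis of $\mathbb R^E$. For instance, in case D the $\phi_i$ are completed by $2y_1y_2$, $y_1^2+4y_2^3$, and $2y_1y_2^2$.

Hence for all $f$ in a neighborhood $\mathcal U$ of $f^*$, the map $\Phi_f$ has a zero $(z,\lambda_0)$ close to $0$ with invertible differential. We take $\mathcal U$ so small that the following holds at this zero:

- The point $z$ is interior to $X$, and $\partial f/\partial t_i(z)>0$ for all $i$.
- The polynomial $G=\sum_{\nu\cdot\alpha=e}b_\alpha y^\alpha$ is close to $G^*$.
- In case D, $|\lambda_0|<1/2$ and $|b_{(3,0)}|<1/2$.

*Step 2.* Let $f\in\mathcal U$ be analytic and let a program be given. Let $K_0$ be generated by its constants, by $M$, $z$, and $\lambda_0$, and by the Taylor coefficients of $f$ at $z$. Choose $\theta$ by Lemma 10 and put $K=K_0(\theta)$. By the implicit function theorem, the equations
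$$b_\alpha(c,\lambda)=\theta_\alpha\,\tau^{e-\nu\cdot\alpha}\quad(\alpha\in E)$$
have a solution $c(\tau),\lambda(\tau)$ by convergent power series over $K$, starting at $(z,\lambda_0)$. With $\omega=e/d$, consider the cubes
$$Y_\tau=c(\tau)+[-\tau^\omega,\tau^\omega]^k\times[0,2\tau^\omega]^{n-k}.$$
For small $\tau$ the minimum of $f$ is attained where all $t_i$ are smallest. Rescaling $y_i$ by $\tau^{\nu_i}$ gives
$$\min_{Y_\tau}f=f(c(\tau))+\tau^e\min_{\Omega_\tau}H_\tau,\qquad H_\tau(y)=\sum_{\alpha\ne0}b_\alpha(c(\tau),\lambda(\tau))\,\tau^{\nu\cdot\alpha-e}y^\alpha .$$
In cases A and C we have $\Omega_\tau=[-1,1]^k$. In case D we have $\Omega_\tau=\{|y_2|\le1,\ |\tau y_1+\lambda y_2|\le1\}$. In all cases $H_\tau\to G_\theta$ uniformly on $[-1,1]^k$.

*Step 3.* In case D, the set $\Omega_\tau$ contains $[-1,1]^2$ for small $\tau$, and $\tau|y_1|\le3/2$ holds on it. We show that $H_\tau>0$ at its points with $|y_1|\ge1$.

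The terms $\alpha=(i,j)$ with $3i+2j\le8$ add up to $G_\theta+O(\tau)y_1^2$. For $3i+2j\ge9$, the expression $\tau^{3i+2j-8}|y_1^iy_2^j|$ is at most
$$\tau^{3i+2j-8}\,y_1^2\ \text{ if }i\le2,\qquad(3/2)^{i-2}\,\tau^{2i+2j-6}\,y_1^2\ \text{ if }i\ge3 .$$
By Cauchy's estimates $|b_{(i,j)}|\le C^{i+j}$, uniformly in $\tau$. So the term $(3,0)$ contributes at most $\frac34y_1^2$ in absolute value, and all the others together contribute $O(\tau)y_1^2$. By (8), $H_\tau>0=H_\tau(0)$ at these points.

Thus $\min_{\Omega_\tau}H_\tau\to m(\theta)$ in all three cases. Since $\tau^e$ is a constant multiple of $\delta(Y_\tau)^d$, Lemma 11 completes the proof. □

*Proof of Theorem 1(b)* The first two rows follow from Theorem 12. An open dense set meets $\mathcal U$ in a nonempty open set, and this set contains a polynomial. So the third row follows from Theorem 13. □

We remark that the counterexamples for the last two rows are polynomials with coefficients in $K$. They remain counterexamples if the program receives these coefficients as input, and can thus evaluate $f$ anywhere.

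## 6 The Weber problem

The test problem of Schöbel and Scholz (2010) is the planar Weber problem
$$f(x)=\sum_{j=1}^sw_j\,\|x-a_j\|_2$$
with distinct demand points $a_j\in\mathbb R^2$ and real weights $w_j$. Their theorems on rates above one assume differentiability, which fails at the demand points. We therefore treat these points separately.

In this section a program receives the data $(a_j,w_j)$ as input. In place of $M$ it receives a number $\sigma>0$, computed once, which bounds the distances between demand points from below. Put $f_j=f-w_j\|\cdot-a_j\|_2$ and consider the condition
$$|\partial_if_j(a_j)|\ne|w_j|\quad\text{for }i=1,2\text{ and all }a_j\in X. \tag{11}$$

**Theorem 14** *For all $p\ge3$ and $s\ge2$ there is a program with $O(s)$ instructions, the constant depending on $p$, which is a bounding operation for every instance and has the following properties.*

*(a) It has the rate $p$ for all instances outside a set of measure zero.*

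*(b) For $p=6$, it has the rate six for every instance satisfying (11).*

*On the other hand, for $s=28$ no program has a rate above six for all instances without demand points in $X$.*

*Proof* *The lower bound.* If $\delta(Y)>\sigma/2$, use $P(Y)=c(Y)$ and $LB(Y)=f(c(Y))-\delta(Y)\sum_j|w_j|$. Otherwise let $a_j$ be a demand point nearest to $c(Y)$. All other demand points have distance at least $\sigma/4$ from $Y$. If $T$ is the Taylor polynomial of $f_j$ of degree $p$ at $c(Y)$, then
$$w_j\|x-a_j\|_2+T(x) \tag{12}$$
differs from $f$ on $Y$ by at most $C_p\,\sigma^{-p}\delta(Y)^{p+1}\sum_i|w_i|$, where $C_p$ depends only on $p$. The function (12) is semialgebraic in a bounded number of parameters. So the proof of Lemma 3 works with (12) in place of the Taylor polynomial. Each derivative of $f$ costs $O(s)$ operations. Theorems 5, 6, and 8 are local and apply away from the demand points. It remains to give good rules at $z=a_j$.

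*Rules at a demand point.* For $I=\{1,2\}$, return the demand point nearest to the center if it lies in $F$. The critical points of $f$ together with the demand points form a semialgebraic set. It is locally connected, and $f$ takes finitely many values on it by the semialgebraic Sard theorem. So Step 1 in the proof of Theorem 6 applies, and the rule is good.

For $I=\{1\}$, use coordinates with $a_j=0$ and form (12) for the edge $F$ on the line $x_2=t$. An interior minimizer of (12) on $F$ is a root of
$$R(x_1)=T'(x_1)^2\,(x_1^2+t^2)-w_j^2x_1^2 .$$
This includes the kink $x_1=t=0$. As $F$ tends to $z$, the polynomial $R$ tends to one which has a root of multiplicity exactly two at $0$, by (11). Hence $R$ has only two roots in a fixed disc around $0$. Apply Lemma 7 to $R$, shifted to the center of $F$, with $\eta=\delta(F)^{1/7}$ and $L=7p$. This locates the minimizer up to $O(\delta(F)^p)$, and projection onto $F$ gives a good rule. The case $I=\{2\}$ is symmetric.

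Away from the demand points, edges have corank at most one. So Theorems 5 and 6 now prove (b).

*Almost all instances.* Condition (11) fails only on a null set, since $f_j$ does not depend on $w_j$. By Theorems 6 and 8 and by symmetry, (a) follows if for almost all instances the map $(\partial_1f,\dots,\partial_1^5f)$ has no zero outside the demand points. We may assume that all weights are nonzero and that the demand points have distinct second coordinates.

Given $x$, choose $a_j$ off the horizontal line through $x$, and let $\varrho$ be the distance to $a_j$ as a function on this line. The derivatives of $f$ with respect to $w_j$ and $a_j$ span the three-dimensional space of functions $Q/\varrho$, where $Q$ is a polynomial of degree at most two. Suppose that the first five derivatives of $Q/\varrho$ vanish at $x$. Then for some constant $\beta$ the polynomial $Q^2-\beta^2\varrho^2$, of degree at most four, has a zero of order six. So it vanishes identically. Since $\varrho^2$ is not the square of a polynomial, $Q=0$.

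Our map, regarded as a function of $x$ and the instance, therefore has rank at least three everywhere. Its zero set has codimension at least three. As $x$ has only two coordinates, the projection of this set to the space of instances has measure zero.

*The upper limit.* The Taylor polynomials of degree six at $0$ of the functions $\|x-a\|_2$ with $a\notin X$ span the 28-dimensional space of all polynomials of degree at most six. Otherwise a nonzero differential operator with constant coefficients would annihilate $\|x\|_2$ on an open set. But with $\zeta=x_1+\mathrm ix_2$, the derivative $\partial_\zeta^i\partial_{\bar\zeta}^j|\zeta|$ is a nonzero multiple of $|\zeta|\,\zeta^{-i}\bar\zeta^{-j}$, and these functions are linearly independent.

Fix 28 points which give a basis. Let $K_0$ be generated by their coordinates and norms, by $\sigma$, and by the constants of the program. Choose $\theta$ by Lemma 10 in case A. There are weights in $K=K_0(\theta)$ for which $f$ agrees with (10) up to $O(\|x\|^7)$. All data of this instance and all Taylor coefficients of $f$ at $0$ lie in $K$. Lemma 11 therefore applies to the squares of Theorem 12(b). □

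## 7 Conclusions

We determined the highest rate of convergence of closed-form bounding operations in every dimension, for smooth, for analytic, and for generic objective functions. The point $P(Y)$ in the definition of Schöbel and Scholz (2010) turned out to be the decisive part: once a good point is available, Lemma 3 supplies a matching lower bound. For analytic functions, all obstructions come from the proper faces of the box. For generic functions, they first appear in dimension five.

Our results concern exact arithmetic and the worst case over all boxes. The programs can be long, we have not implemented them, and the constants in (1) depend on the function. Likewise, the upper limits do not say that a given subdivision rule ever generates the cubes of Sect. 5.

Two questions seem natural for further research. The first is whether the third row of Table 1 improves if only the boxes of a dyadic subdivision are considered. The second is whether the planar operation of rate six has a version which is short and stable enough to compete with the operations of rates three and four.
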